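# Risk rates in finite Markov chain experiments without large deviations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scheffel and von Weizsäcker computed the exponential rate of the Bayes risk and of the entropy risk for finitely many Markov chains whose transition matrices may have different zeroes. We give a short, self-contained proof of their theorem, including both of their formulas for the rate. The lower bound comes from repeating loops of only two types, and the same loops connect the entropy formula with the spectral one.

Keywords: Markov chain, Bayes risk, Chernoff information, spectral radius.

## 1 Introduction

Suppose that $n$ steps of a finite Markov chain are observed and that the transition matrix is either $\pi_0$ or $\pi_1$. This paper gives an elementary derivation of the rate at which the risk of the best decision tends to zero.

For independent observations the rate is due to Chernoff [Che52], and for positive transition densities to Koopmans [Koo60]. Scheffel and von Weizsäcker [SW97] allowed the two matrices to have different zeroes. The transitions possible under both may then form a reducible graph, and their main theorem gives the rate as

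$$\max_I\ \inf_{0<t<1}\log\rho(A_t^I),\qquad A_t(i,j)=\pi_0(i,j)^t\,\pi_1(i,j)^{1-t}.$$

Here $\rho$ is the spectral radius, $I$ runs through the strings of communicating classes which one path can visit, and $A_t^I$ consists of the corresponding diagonal blocks. The theorem also expresses the rate by relative entropies. Its proof uses the large deviation principle for the empirical pair measure, three refinements of it, the minimax theorem, the variational formula for the spectral radius and the results of [KW93]. Strings on which the two relative entropies agree need a separate argument.

We know of no other proof in this generality, but several methods come close. Daures [Dau25] proves the large deviation principle for reducible chains by slicing and stitching trajectories. The method of types ([DLS81], [Nat85], see also [Vid13]) derives large deviations from two-sided estimates for the size of a type class. Either could supply the probabilistic part, and the identification with the spectral formula would remain to be done. Exponential tilting (see e.g. [MA19]) rests on the Perron–Frobenius theorem, the derivative of the Perron root and a law of large numbers. The Chernoff theorems of [HMO08] assume differentiability or a factorization property, and both can fail here.

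We state the theorem in sections 3 and 4 and prove it in sections 5 and 6, with none of the tools just listed. The new step is Theorem 3. For any $r$ below the spectral rate it finds two sets of loops, each with fixed transition counts, whose combination has probability greater than $e^r$ per step under *both* chains. Repeating these loops bounds the risk from below, and their transition counts give the measure needed in the entropy formula. Periodic classes, ties between the entropies and minima at $t=0$ or $t=1$ need no special treatment. We use only Jensen's inequality, the connectedness of an interval and basic facts about eigenvalues.

Several ingredients are borrowed. Strings, and the use of monotonicity to pass from an arithmetic progression of times to all times, come from [SW97]. From the method of types we take its two trivial observations: there are polynomially many types, and each has probability at most one. Replacing the law of large numbers by concatenation and convex duality goes back to Lanford [Lan73], and it is the strategy of Cerf and Petit's proof of Cramér's theorem [CP10]. The upper bounds are Chernoff's inequality and the easy half of the Donsker–Varadhan formula [DV75].

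## 2 Notations

The state space $S$ is finite. For a nonnegative $S\times S$-matrix $A$, a sequence $\omega=(\omega_0,\dots,\omega_n)$ of *length* $n$ and a set $W$ of such sequences put

$$A[\omega]=\prod_{m=1}^n A(\omega_{m-1},\omega_m),\qquad A[W]=\sum_{\omega\in W}A[\omega].$$

We write $\wedge$ and $\vee$ for minimum and maximum, and agree that $\log0=\max\emptyset=-\infty$ and $\inf\emptyset=\infty$. In entropy sums, terms of weight zero are omitted.

Let $\Theta$ be a finite set with at least two elements. Each $\theta\in\Theta$ specifies an initial distribution $\mu_\theta$ and a transition matrix $\pi_\theta$, hence the law $P_\theta^n(\omega)=\mu_\theta(\omega_0)\pi_\theta[\omega]$ on $S^{n+1}$. We fix a strictly positive prior $\alpha$.

**Definition 1:** *Let $x_\theta(\omega)=\alpha_\theta P^n_\theta(\omega)$ and $\sigma=\sum_\theta x_\theta$. The minimal Bayes risk and the entropy risk are*

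$$B_n=\sum_{\omega\in S^{n+1}}\Big(\sigma(\omega)-\max_\theta x_\theta(\omega)\Big),\qquad H_n=\sum_{\omega\in S^{n+1}}\sum_\theta x_\theta(\omega)\log\frac{\sigma(\omega)}{x_\theta(\omega)}.$$

*The overlap of two parameters is $O_n(\theta,\eta)=\sum_\omega P^n_\theta(\omega)\wedge P^n_\eta(\omega)$.*

Let $\mathcal M_s$ be the set of probability distributions $Q$ on $S^2$ with equal marginals $Q_i=\sum_jQ_{ij}=\sum_jQ_{ji}$. For such $Q$ put

$$K_\theta(Q)=\sum_{i,j}Q_{ij}\log\frac{Q_{ij}}{Q_i\,\pi_\theta(i,j)}.$$

For $\Theta=\{0,1\}$ we write $O_n=O_n(0,1)$, $\pi=\pi_0\wedge\pi_1$ and $\mu=\mu_0\wedge\mu_1$. For $0\le t\le1$ let $A_t(i,j)=\pi_0(i,j)^t\pi_1(i,j)^{1-t}$ if $\pi(i,j)>0$, and $A_t(i,j)=0$ otherwise. This matrix is continuous in $t\in[0,1]$. For $0<t<1$ it is the matrix $\pi_t$ of [SW97].

**Definition 2:** *A path is a sequence $\omega$ with $\pi[\omega]>0$. A loop at $y$ is a path of positive length from $y$ to $y$. A **bundle** at $y$ is the set of all loops at $y$ which make each transition $(i,j)$ as often as one given loop at $y$ does.*

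We denote the common transition counts of a bundle $W$ by $C_{ij}(W)$ and the common length by $\ell(W)$. For every nonnegative matrix $A$,

$$A[W]=\#W\prod_{C_{ij}(W)>0}A(i,j)^{C_{ij}(W)}.\tag{1}$$

## 3 The two risks and their rate

We first reduce both risks to overlaps. Comparisons of this kind are classical (see [Vaj67]), and the resulting equality of rates is in [KW93]. For finite chains they hold term by term.

**Proposition 1:** *Let $\gamma$ be the smallest positive number among the $\alpha_\theta$, $\mu_\theta(i)$ and $\pi_\theta(i,j)$. Then*

*a)* $\;B_n\le H_n\le\big(1+(n+2)\log\frac1\gamma\big)B_n$,

*b)* $\;\gamma\max_{\theta\ne\eta}O_n(\theta,\eta)\le B_n\le\sum_{\theta\ne\eta}O_n(\theta,\eta)$,

*c)* $\;O_{n+1}(\theta,\eta)\le O_n(\theta,\eta)$.

**Proof:** Fix $\omega$ with $\sigma>0$. Let $x_*$ be a largest $x_\theta$, and let $b=\sigma-x_*$ be the sum of the others.

a) From $1-1/u\le\log u\le u-1$ we get

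$$\sum_\theta x_\theta\log\frac{\sigma}{x_\theta}\ \ge\ \sigma\log\frac\sigma{x_*}\ \ge\ b\ \ge\ x_*\log\frac\sigma{x_*}.$$

Since $\sigma\le1$ and every nonzero $x_\theta$ is at least $\gamma^{n+2}$, the terms other than that of $x_*$ add up to at most $b\,(n+2)\log\frac1\gamma$. Now sum over $\omega$.

b) For $\theta\ne\eta$ we have $b\ge x_\theta\wedge x_\eta$, and every summand $x_\theta$ of $b$ equals $x_\theta\wedge x_*$. Use $\gamma\le\alpha_\theta\le1$ and sum over $\omega$.

c) For $p,p'\ge0$ we have $\sum_j\big(p\,\pi_\theta(i,j)\big)\wedge\big(p'\pi_\eta(i,j)\big)\le p\wedge p'$. *q.e.d.*

**Remark 1:** We shall see that $\lim\frac1n\log O_n(\theta,\eta)$ always exists. By a) and b) the largest of these limits over $\theta\neq\eta$ is the rate of both risks, whatever the prior. So from now on $\Theta=\{0,1\}$.

When the two chains allow the same transitions the result reads as follows.

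**Theorem 1** ([SW97], Theorem 1)**:** *Let $\pi_0,\pi_1$ be irreducible with the same zeroes, and let $\mu\ne0$. Then*

$$\lim_{n\to\infty}\frac1n\log H_n=\lim_{n\to\infty}\frac1n\log B_n=-\inf_{Q\in\mathcal M_s}K_0(Q)\vee K_1(Q)=\inf_{0<t<1}\log\rho(A_t).$$

## 4 Extension to arbitrary zeroes

An example shows what changes in general. It also shows our lower bound in its simplest form.

**Example 1:** *Let both chains start in state 1, with the irreducible matrices*

$$\pi_0=\begin{pmatrix}1/2&1/4&1/4\\7/8&1/8&0\\1&0&0\end{pmatrix},\qquad\pi_1=\begin{pmatrix}1/8&7/8&0\\0&1/2&1/2\\1&0&0\end{pmatrix}.$$

*The constant path contributes $8^{-n}$ to $O_n$. Every other path from 1 makes $a$ steps $(1,1)$, one step $(1,2)$ and $b$ steps $(2,2)$, and its contribution is of order $4^{-n}2^{-|a-b|}$. So the rate is $\log\frac14$, while either state alone would give $\log\frac18$. The loop at 1 favours $\pi_0$, the loop at 2 favours $\pi_1$, and the rate is attained by balancing them.*

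Write $i\rightsquigarrow j$ if there is a path of positive length from $i$ to $j$. Let $T$ be the set of states which lie on no loop. On $S\setminus T$ mutual accessibility is an equivalence relation. We call its equivalence classes simply *classes* and extend $\rightsquigarrow$ to them. Note that a loop stays in one class.

**Definition 3** ([SW97])**:** *A string is a union $I=E_1\cup\dots\cup E_p$ of $p\ge1$ distinct classes with $E_1\rightsquigarrow\dots\rightsquigarrow E_p$. It belongs to $\mathcal S(\mu)$ if $x\rightsquigarrow E_1$ for some $x$ with $\mu(x)>0$.*

For a string $I$ let $A^I_t(i,j)=A_t(i,j)$ if $i$ and $j$ lie in the same class of $I$, and $A_t^I(i,j)=0$ otherwise. Let $\mathcal M_s(I)$ consist of the $Q\in\mathcal M_s$ carried by $\{(i,j)\in I^2:\pi(i,j)>0\}$, and put $\mathcal{MS}(\mu)=\bigcup_{I\in\mathcal S(\mu)}\mathcal M_s(I)$.

**Theorem 2** ([SW97], Theorem 2)**:** *For any transition matrices $\pi_0,\pi_1$, any initial distributions $\mu_0,\mu_1$ and any strictly positive prior,*

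$$\lim_{n\to\infty}\frac1n\log H_n=\lim_{n\to\infty}\frac1n\log B_n=-\inf_{Q\in\mathcal{MS}(\mu)}K_0(Q)\vee K_1(Q)=\max_{I\in\mathcal S(\mu)}\ \inf_{0<t<1}\log\rho(A_t^I).$$

**Remark 2:** In [SW97] the matrices are assumed irreducible and different. This is not needed for the formulas, but it ensures that the rate is negative. Indeed, $K_0$ and $K_1$ are nonnegative and continuous on the compact set $\mathcal{MS}(\mu)$. Rate zero would therefore give a $Q\in\mathcal M_s$ with $Q_{ij}=Q_i\pi_0(i,j)=Q_i\pi_1(i,j)$. Its marginal is invariant for the irreducible matrix $\pi_0$, hence strictly positive, and so $\pi_0=\pi_1$.

## 5 Proofs of Theorems 1 and 2

Under the assumptions of Theorem 1 we have $\mathcal S(\mu)=\{S\}$, $A_t^S=A_t$, and $K_0=K_1=\infty$ on $\mathcal M_s\setminus\mathcal M_s(S)$. So it follows from Theorem 2. For $I\in\mathcal S(\mu)$ put

$$R(I)=\inf_{0<t<1}\log\rho(A_t^I),\qquad V(I)=-\inf_{Q\in\mathcal M_s(I)}K_0(Q)\vee K_1(Q).$$

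By Proposition 1 it suffices to show that $\frac1n\log O_n\to\max_I R(I)$ and that $V(I)=R(I)$ for every $I$.

**I. Upper bounds.** Fix $I\in\mathcal S(\mu)$, $0<t<1$ and $s>\rho(A^I_t)$. Let $A$ be the submatrix of $A_t$ indexed by $I\cup T$. List the classes of $I$ and the states of $T$ in an order compatible with $\rightsquigarrow$. Then $A$ is block triangular, and its nonzero diagonal blocks are those of $A_t^I$. Hence $\rho(A)<s$. With $\mathbf 1$ the vector of ones, the series $v=\sum_{m\ge0}s^{-m}A^m\mathbf 1$ converges and satisfies

$$v\ge\mathbf 1,\qquad Av\le sv.\tag{2}$$

*1. The overlap.* We have $P_0^n(\omega)\wedge P_1^n(\omega)\le\pi_0[\omega]^t\pi_1[\omega]^{1-t}=A_t[\omega]$. By (2) the paths inside $I\cup T$ therefore contribute at most

$$\mathbf 1^{\top}A^n\mathbf 1\le s^n\,\mathbf 1^{\top}v$$

to $O_n$. Only paths with $\mu(\omega_0)>0$ contribute to $O_n$ at all. For $n\ge\#S$ such a path repeats a state, so it meets a class. The classes it meets form a string $I\in\mathcal S(\mu)$, and it stays inside $I\cup T$. There are finitely many strings, and $t$ and $s$ may be chosen separately for each. Thus

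$$\limsup_{n\to\infty}\frac1n\log O_n\le\max_{I\in\mathcal S(\mu)}R(I).$$

In particular, if $\mathcal S(\mu)=\emptyset$, then $O_n=0$ for $n\geq\#S$ and all four terms in Theorem 2 are $-\infty$.

*2. The entropies.* Let $Q\in\mathcal M_s(I)$. Its marginals agree, so $\sum_{i,j}Q_{ij}\log(v_j/v_i)=0$. Jensen's inequality and (2) give

$$-tK_0(Q)-(1-t)K_1(Q)=\sum_{i,j}Q_{ij}\log\frac{Q_i\,A(i,j)\,v_j}{Q_{ij}\,v_i}\le\log\sum_{i\in I}Q_i\frac{(Av)_i}{v_i}\le\log s.$$

The left side is at least $-\big(K_0(Q)\vee K_1(Q)\big)$. Hence $V(I)\le R(I)$.

**II. Lower bounds.** Fix $I\in\mathcal S(\mu)$ and a real number $r<R(I)$. By continuity of the spectral radius, $\rho(A_t^I)\ge e^{R(I)}>e^r$ for all $t\in[0,1]$. Theorem 3 in section 6 then provides bundles $W,W'$ at states $y,y'\in I$ and integers $k,k'\ge1$ such that, with $N=k\,\ell(W)+k'\ell(W')$,

$$\pi_\theta[W]^k\,\pi_\theta[W']^{k'}>e^{rN}\qquad\text{for }\theta=0\text{ and }\theta=1.\tag{3}$$

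*1. The overlap.* Since $I$ is a string, we may name the bundles so that $y\rightsquigarrow y'$. Fix a path $\beta$ from some $x$ with $\mu(x)>0$ to $y$ and a path $\beta'$ from $y$ to $y'$. Let $d$ be their total length. Let $\Gamma_m$ be the set of paths which run through

$$\beta,\quad\text{then any }km\text{ loops from }W,\quad\text{then }\beta',\quad\text{then any }k'm\text{ loops from }W',$$

repetitions being allowed. The pieces occupy prescribed time intervals, so different choices give different paths. All these paths start in $x$, have length $d+mN$ and have the same transition counts. Hence each of the two laws is constant on $\Gamma_m$, and on this set the sum of the minima is the minimum of the sums. By (3),

$$O_{d+mN}\ \ge\ \min_\theta\ \mu_\theta(x)\,\pi_\theta[\beta]\,\pi_\theta[\beta']\,\Big(\pi_\theta[W]^k\,\pi_\theta[W']^{k'}\Big)^m\ \ge\ c\,e^{rmN},$$

where $c=\mu(x)\pi[\beta]\pi[\beta']>0$. For $m=\lceil n/N\rceil$ Proposition 1 c) gives $O_n\ge O_{d+mN}$. Therefore $\liminf\frac1n\log O_n\ge r$.

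*2. The entropies.* Put $Q=\big(k\,C(W)+k'C(W')\big)/N$. A loop stays in one class and enters each state as often as it leaves it, so $Q\in\mathcal M_s(I)$. Choose a transition matrix $q$ with $Q_{ij}=Q_i\,q(i,j)$. Then $q[W]$ and $q[W']$ are positive. They are at most 1, being probabilities for the $q$-chain started in $y$ and in $y'$. The cardinalities in (1) cancel in the quotients below, and (3) gives

$$e^{-NK_\theta(Q)}=\prod_{Q_{ij}>0}\Big(\frac{\pi_\theta(i,j)}{q(i,j)}\Big)^{NQ_{ij}}=\Big(\frac{\pi_\theta[W]}{q[W]}\Big)^{k}\Big(\frac{\pi_\theta[W']}{q[W']}\Big)^{k'}>e^{rN}$$

for both values of $\theta$. Hence $V(I)>r$.

Letting $r$ increase to $R(I)$ we obtain $\liminf\frac1n\log O_n\ge R(I)$ and $V(I)\ge R(I)$ for every $I\in\mathcal S(\mu)$. Together with part I this proves Theorem 2. *q.e.d.*

**Remark 3:** The measure $Q$ in part II is carried by the classes of $y$ and $y'$, whose union is again in $\mathcal S(\mu)$. So the maximum in Theorem 2 may be restricted to strings of at most two classes. Example 1 shows that one class is not enough.

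## 6 Balancing two bundles of loops

It remains to find the bundles in (3). We need a planar form of Ville's theorem of the alternative, which has a direct proof. For $z=(z_0,z_1)\in\mathbb R^2$ put $f_t(z)=tz_0+(1-t)z_1$.

**Lemma 1:** *Let $Z\subset\mathbb R^2$, and suppose that for every $t\in[0,1]$ some $z\in Z$ has $f_t(z)>0$. Then there are $z,z'\in Z$ and integers $k,k'\ge1$ such that both coordinates of $kz+k'z'$ are positive.*

**Proof:** If a point of $Z$ has two positive coordinates, take it for both $z$ and $z'$. Assume there is none. Let $U$ be the set of $t\in[0,1]$ with $f_t(z)>0$ for some $z\in Z$ satisfying $z_0\ge z_1$. Define $U'$ likewise with $z_0\le z_1$. These sets are open in $[0,1]$ and cover it, and our assumption gives $1\in U$ and $0\in U'$. By connectedness they share a point $t$, with witnesses $z$ and $z'$.

The segment from $z$ to $z'$ meets the diagonal in a point $(a,a)$. Since $f_t$ is positive on the segment, $a=f_t(a,a)>0$. The points $(kz+k'z')/(k+k')$ are dense in the segment, so one of them has two positive coordinates. *q.e.d.*

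**Theorem 3:** *Let $I$ be a string and $r$ a real number with $\rho(A_t^I)>e^r$ for all $t\in[0,1]$. Then there are bundles $W,W'$ at states of $I$ and integers $k,k'\ge1$ such that*

$$\pi_\theta[W]^k\,\pi_\theta[W']^{k'}>e^{r(k\ell(W)+k'\ell(W'))}\qquad(\theta=0,1).$$

**Proof:** To each bundle $W$ at a state of $I$ assign the point

$$z(W)=\big(\log\pi_0[W]-r\,\ell(W),\ \log\pi_1[W]-r\,\ell(W)\big).$$

The assertion is the conclusion of Lemma 1 for these points, so we check its hypothesis. By (1),

$$f_t(z(W))=\log A_t[W]-r\,\ell(W).$$

Suppose that for some $t$ this is at most 0 for all $W$. The trace of $(A_t^I)^n$ is the sum of $A_t[\omega]$ over all loops of length $n$ at states of $I$. These loops fall into at most $\#S\,(n+1)^{(\#S)^2}$ bundles, so

$$0\le\operatorname{tr}\,(A_t^I)^n\le\#S\,(n+1)^{(\#S)^2}e^{rn}.$$

Hence the power series $\sum_{n\ge0}u^n\operatorname{tr}\,(A_t^I)^n$ converges for $|u|<e^{-r}$. Near 0 it equals $\sum_\lambda(1-\lambda u)^{-1}$, summed over the eigenvalues of $A_t^I$ with multiplicity. This function has a pole at $1/\lambda$ for every eigenvalue $\lambda\ne0$. Thus $\rho(A_t^I)\le e^r$, contrary to the assumption. *q.e.d.*

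## 7 Conclusion

Both formulas for the risk rate follow from two finite objects. A vector $v$ with $Av\le sv$ bounds the overlap and the entropy expression from above, and a pair of bundles satisfying (3) bounds both from below. No limit theorem is needed because the likelihood ratio is exactly constant on the paths we construct. The size of a bundle never has to be computed: the trace guarantees that heavy bundles exist, and their cardinalities cancel in the entropy formula.

## References

[Che52] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 23:493–507, 1952.

[CP10] R. Cerf and P. Petit. A short proof of Cramér's theorem in $\mathbb R$. arXiv:1002.3496, 2010.

[Dau25] L. Daures. Large deviations for possibly reducible Markov chains on discrete state spaces. arXiv:2507.11166, 2025.

[DLS81] L.D. Davisson, G. Longo and A. Sgarro. The error exponent for the noiseless encoding of finite ergodic Markov sources. *IEEE Trans. Inform. Theory*, 27:431–438, 1981.

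[DV75] M.D. Donsker and S.R.S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. *Proc. Nat. Acad. Sci. USA*, 72:780–783, 1975.

[HMO08] F. Hiai, M. Mosonyi and T. Ogawa. Error exponents in hypothesis testing for correlated states on a spin chain. *J. Math. Phys.*, 49:032112, 2008. arXiv:0707.2020.

[Koo60] L.H. Koopmans. Asymptotic rate of discrimination for Markov processes. *Ann. Math. Statist.*, 31:982–994, 1960.

[KW93] J. Krob and H. v. Weizsäcker. The rate of information gain in experiments with a finite parameter set. Manuscript, 1993, as cited in [SW97].

[Lan73] O.E. Lanford. Entropy and equilibrium states in classical statistical mechanics. In *Lecture Notes in Physics* 20. Springer, 1973.

[MA19] V. Moulos and V. Anantharam. Optimal Chernoff and Hoeffding bounds for finite state Markov chains. arXiv:1907.04467, 2019.

[Nat85] S. Natarajan. Large deviations, hypotheses testing, and source coding for finite Markov chains. *IEEE Trans. Inform. Theory*, 31:360–365, 1985.

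[SW97] P. Scheffel and H. v. Weizsäcker. On risk rates and large deviations in finite Markov chain experiments. Version of June 25, 1997.

[Vaj67] I. Vajda. On the statistical decision problems with finite parameter space. *Kybernetika*, 3(5), 1967.

[Vid13] M. Vidyasagar. An elementary derivation of the large deviation rate function for finite state Markov chains. arXiv:1309.3663, 2013.
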